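\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Markov Regime-Switching Recursive Utilities with a Variance Penalty:\\ the Sharp Radius of Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a recursive utility that charges the variance of regime changes, as in the closing example of Zhang and Li, is well defined. Comparison can fail once the oscillation of the terminal value exceeds $1/2$, but the threshold for bounded solvability on all finite chains turns out to be $1$. Our main theorem holds on any filtered probability space. It concerns systems of backward equations whose drift is continuous, purely quadratic, and dominated by the predictable variation for complex martingales. If $\|\xi\|_\infty<1/2$, such a system has exactly one solution bounded by $1/2$. The constant is optimal for existence and for uniqueness. The proof uses complex terminal values, and in the real scalar case a Schwarz--Pick inequality replaces comparison. We also solve the control problem of Zhang and Li's example over square-integrable solutions, for a compact control set and continuous coefficients. The attainable costs fill a half-line, whose endpoint is given by a system of ordinary differential equations.
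\end{abstract}

\section{Introduction}

In a regime-switching model, the coefficients of a stochastic system depend on a finite Markov chain whose states stand for the phases of an economy. A recursive utility in the sense of Duffie and Epstein \cite{DE} then solves a backward stochastic differential equation (BSDE) with two martingale integrands. One of them, $z$, belongs to the Brownian motion. The other, $\kappa=(\kappa_j)$, records the jump of the utility when the chain enters state $j$.

Zhang and Li \cite{ZL} study the maximum principle for such utilities. They close with an example whose generator is
\begin{equation}\label{gen}
f(z,\kappa)=z+\sum_j\lambda_j\kappa_j^2,
\end{equation}
where $\lambda_j$ is the intensity of jumps into $j$. The terminal value contains an arbitrary function of the final regime, and the cost is the initial value $y(0)$. Since (\ref{gen}) is not Lipschitz, one question comes before any optimization, and it is not raised in \cite{ZL}: \emph{for which terminal values is this utility well defined?}

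Lipschitz BSDEs go back to Pardoux and Peng \cite{PP}. Kobylanski \cite{Ko} solved scalar quadratic equations in a Brownian filtration for all bounded terminal values. With jumps, the comparison theorem needs an additional monotonicity condition; see Barles, Buckdahn and Pardoux \cite{BBP}, Royer \cite{Ro}, and Cohen and Elliott \cite{CE}. For (\ref{gen}) the condition is $1+2\kappa_j\ge0$, and it can fail as soon as the oscillation of the terminal value exceeds $1/2$.

Without comparison, the standard tool is a contraction argument for small data. Tevzadze \cite{Te} introduced it, and Kazi-Tani, Possama\"{\i} and Zhou \cite{KPZ} extended it to jumps. Their passage to large data relies on a Girsanov transformation, which again requires monotonicity. For purely quadratic Brownian systems, Kramkov and Pulido \cite{KP} expanded the solution in powers of the terminal value, under a smallness condition in BMO. Larger data have been treated under Markovian or diagonal structure, for instance by Xing and \v{Z}itkovi\'c \cite{XZ} and Hu and Tang \cite{HT}. Frei and dos Reis \cite{FR} showed that some restriction is necessary.

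The penalty in (\ref{gen}) is also the infinitesimal form of the iterated variance premium (see \cite{PS}). For payoffs that depend only on the final regime, it leads to the nonlinear heat equation on a graph studied by M\"unch \cite{Mu}. He observed that solutions may explode. He proved global existence under nonnegative curvature and a gradient bound that keeps the flow monotone.

The contributions of this paper are the following.
\begin{itemize}
\item Theorem \ref{main} treats purely quadratic systems satisfying (A1)--(A2) below, in any filtration and any dimension. For $\|\xi\|_\infty<1/2$ there is exactly one solution bounded by $1/2$. The power series converges uniformly, and the solution is Lipschitz in $\xi$ with a constant depending only on the size of the data. Examples \ref{nonuniq} and \ref{two} show that $1/2$ is optimal. To our knowledge, the optimal radius was not known. For (\ref{gen}) it is twice the range of comparison.
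\item For (\ref{gen}) and a finite chain, there is a unique bounded solution whenever the terminal value has oscillation at most $1$. For almost every rate matrix and every horizon, some function of the final regime admits no bounded solution (Theorem \ref{chain}).
\item In the square-integrable class used in \cite{ZL}, the example has a half-line of attainable costs, even when the control and the terminal value are zero. Theorem \ref{control} identifies the least cost and an optimal control.
\end{itemize}

The a priori estimate on a ball of radius $1/2$, obtained from It\^o's formula for $|Y|^2$, is classical. The difficulty is to turn it into existence and uniqueness. We observe that an explicit time discretization is a polynomial map that preserves the \emph{complex} ball. Vitali's theorem then carries convergence and stability from small data to the whole ball. Propagating convergence in this way is an old device in statistical mechanics \cite{YL}, and the use of holomorphic self-maps as contractions is familiar from Earle and Hamilton \cite{EH}.

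Section \ref{prelim} fixes the notation. Section \ref{general} proves the main theorem. Sections \ref{bounded} and \ref{opt} treat bounded and square-integrable utilities under regime switching. Section \ref{remarks} lists what remains open, and the Appendix proves two technical lemmas.

\section{Preliminaries}\label{prelim}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The Hermitian norm of $\C^n$ is $|\cdot|$, and $L^p=L^p(\mathcal F_T;\C^n)$. For a c\`adl\`ag process we put $\|Y\|_\infty=\|\sup_t|Y_t|\|_\infty$. The oscillation of a real random variable is its essential supremum minus its essential infimum.

We identify $M\in L^2$ with the c\`adl\`ag martingale $M_t=\E_tM$. We denote by $\langle M\rangle$ the sum of the predictable variations of the real and imaginary parts of its coordinates. The drift of our equation is a map $B$ with the following properties.
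\begin{description}
\item[(A1)] $B$ is a symmetric $\C$-bilinear map from $L^2\times L^2$ to the continuous adapted $\C^n$-valued processes of finite variation that vanish at $0$. We write $B(M)=B(M,M)$.
\item[(A2)] For every $M\in L^2$ we have $|\dd B(M)|\le\dd\langle M\rangle$ almost surely.
\end{description}
Given $\xi\in L^\infty$, we look for a bounded adapted c\`adl\`ag process $Y$ and $M\in L^2$ such that
\begin{equation}\label{bsde}
Y_t=\xi+B_T(M)-B_t(M)-(M_T-M_t),\qquad 0\le t\le T.
\end{equation}

\begin{remark}
Let $n=1$ and let the filtration be quasi-left-continuous. Then (A1)--(A2) hold for the $\C$-bilinear predictable covariation, and for that of the purely discontinuous parts. This covers the generator $\int\kappa(e)^2\,\mu(\dd e)$ for any L\'evy measure $\mu$. When $\mu$ has infinite mass, truncating $\kappa$ does not make this generator Lipschitz.

If (A2) holds with a factor $\theta$ on the right, our results apply to $\theta Y$, and the radius becomes $1/(2\theta)$. A real symmetric bilinear generator $\beta(Z,Z)$ of norm at most $\Theta$ has $\theta\le\sqrt2\,\Theta$, because $\beta(x+iy,x+iy)=\beta(x+y,x-y)+2i\beta(x,y)$. For such Brownian systems we obtain the radius $1/(2\sqrt2\,\Theta)$ in $L^\infty$. The radius in \cite{KP} is at most $1/(8\Theta)$, but it is measured in the weaker BMO norm, so neither result contains the other.
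\end{remark}

Polarization gives $2|\dd B(M,N)|\le c\,\dd\langle M\rangle+c^{-1}\dd\langle N\rangle$ for every $c>0$. Taking conditional expectations and minimizing over rational $c$, we get
\begin{equation}\label{kw}
\E_s\int_s^t|\dd B(M,N)|\le\big(\E_s|M_t-M_s|^2\big)^{1/2}\big(\E_s|N_t-N_s|^2\big)^{1/2}.
\end{equation}
In particular, $B_t$ is a bounded bilinear map from $L^2\times L^2$ to $L^1$, and $B(M)$ does not depend on $M_0$. We normalize $M_0=Y_0$. Then (\ref{bsde}) becomes
\begin{equation}\label{fixed}
M=\xi+B_T(M),\qquad Y_t=M_t-B_t(M)=\E_t\big[\xi+B_T(M)-B_t(M)\big].
\end{equation}

We need three auxiliary facts. The first consists of two standard energy estimates. The second is Tevzadze's argument \cite{Te} in our setting. Both are proved in the Appendix.

\begin{lemma}\label{energy}
\emph{(a)} If $C$ is a continuous adapted process of finite variation and $\E_t\int_t^T|\dd C|\le K$ for all $t$, then $\E_t\big(\int_t^T|\dd C|\big)^2\le2K^2$.

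\emph{(b)} Let $t_0<\dots<t_{m-1}$, and let $c_k,d_k\ge0$ be bounded and $\mathcal F_{t_k}$-measurable. If $\E_{t_k}\sum_{j\ge k}c_j^2\le K^2$ for all $k$, then $\|\sum_kc_kd_k\|_2\le2K\big(\E\sum_kd_k^2\big)^{1/2}$.
\end{lemma}

\begin{lemma}\label{small}
Under \emph{(A1)--(A2)}, if $\|\xi\|_\infty\le1/10$, then (\ref{bsde}) has a solution with $\|Y\|_\infty<1/2$.
\end{lemma}

\begin{lemma}[Vitali]\label{vitali}
Let $F_l$ be uniformly bounded holomorphic maps from a disc $\{|w|<R\}$ to a Banach space. If $F_l(w)$ converges for all $w$ near $0$, then the Taylor coefficients at $0$ converge, and $F_l$ converges locally uniformly on the disc to a holomorphic map.
\end{lemma}

Indeed, the coefficients converge by Cauchy's formula on a small circle, and Cauchy's estimates control the tails of the series uniformly in $l$.

\section{Well-posedness of quadratic backward equations}\label{general}

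Throughout this section (A1)--(A2) are in force. Let $\pi=\{0=t_0<\dots<t_m=T\}$ be a partition with mesh $|\pi|$. We abbreviate $\E_k=\E_{t_k}$ and $\Delta_kX=X_{t_{k+1}}-X_{t_k}$. For $M,N\in L^2$ put
\[
b_k(M,N)=\E_k\Delta_kB(M,N),\qquad b_k(M)=b_k(M,M),\qquad \sigma_k(M)^2=\E_k|\E_{k+1}M-\E_kM|^2.
\]
By (\ref{kw}),
\begin{equation}\label{bk}
|b_k(M,N)|\le\sigma_k(M)\sigma_k(N),\qquad\text{hence}\quad b_k(M)=b_k(N)\ \text{ on }\{\sigma_k(M-N)=0\}.
\end{equation}
For bounded $\mathcal F_{t_{k+1}}$-measurable $\zeta$, define $G_k(\zeta)=\E_k\zeta+b_k(\zeta)$. If $F\in\mathcal F_{t_k}$ and $c$ is $\mathcal F_{t_k}$-measurable, then (\ref{bk}) shows that
\begin{equation}\label{cash}
\zeta'=\zeta+c\ \text{ on }F\quad\Longrightarrow\quad G_k(\zeta')=G_k(\zeta)+c\ \text{ on }F.
\end{equation}
Consider the backward recursion
\begin{equation}\label{scheme}
S_m=\xi,\qquad S_k=G_k(S_{k+1}),
\end{equation}
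whose solution we also write as $S_k(\xi)$, and its martingale part
\begin{equation}\label{mpi}
M^\pi(\xi)=S_0+\sum_{k<m}(S_{k+1}-\E_kS_{k+1})=\xi+\sum_{k<m}b_k(S_{k+1}).
\end{equation}
Each $b_k$ is a bounded bilinear map on $L^\infty$, so $S_k$ and $M^\pi$ are continuous polynomial maps from $L^\infty$ to $L^\infty$. By (\ref{bk}) we have $b_k(S_{k+1})=b_k(M^\pi)$, and therefore
\begin{equation}\label{rep}
S_k=\E_k\big[\xi+B_T(M^\pi)-B_{t_k}(M^\pi)\big].
\end{equation}

We first show that the recursion preserves complex balls.

\begin{lemma}\label{ball}
If $\|\xi\|_\infty\le r<1/2$, then for every partition and every $k$,
\[
|S_k|\le r,\qquad \E_k\sum_{j\ge k}\sigma_j(S_{j+1})^2\le\frac{r^2}{1-2r},\qquad \|M^\pi(\xi)\|_2^2\le r^2+\frac{r^2}{1-2r}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Suppose $|S_{k+1}|\le r$, and put $\mu=\E_kS_{k+1}$ and $\sigma=\sigma_k(S_{k+1})$. Then $|S_k-\mu|\le\sigma^2\le r^2-|\mu|^2$, so
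\[
r-|S_k|\ge(r-|\mu|)(1-r-|\mu|)\ge0.
\]
The first bound follows by induction. Next, $|S_k|^2-|\mu|^2\le2r|S_k-\mu|\le2r\sigma^2$. Hence
\[
\E_k|S_{k+1}|^2-|S_k|^2=\sigma^2+|\mu|^2-|S_k|^2\ge(1-2r)\sigma^2.
\]
Summation gives the second bound. The third follows from the orthogonality of the terms in the first expression of (\ref{mpi}).\hfill$\Box$

\medskip
The next lemma gives stability on the whole ball, uniformly in the partition.

\begin{lemma}\label{equi}
Suppose $\|\xi_l\|_\infty,\|\xi\|_\infty\le r<1/2$ and $\xi_l\to\xi$ in $L^2$. Then $\|M^{\pi_l}(\xi_l)-M^{\pi_l}(\xi)\|_2\to0$ for every sequence of partitions $\pi_l$.
\end{lemma}

\noindent\textbf{Proof.}
First let $\zeta,\zeta'$ be bounded by $1/10$, and let $S,S'$ be their recursions on a partition $\pi$. Put
\[
c_k=\sigma_k(S_{k+1}+S'_{k+1}),\qquad d_k=\sigma_k(S_{k+1}-S'_{k+1}),\qquad N=M^\pi(\zeta)-M^\pi(\zeta').
\]
By (\ref{bk}) and (\ref{mpi}), $|N|\le|\zeta-\zeta'|+\sum_kc_kd_k$ and $\E\sum_kd_k^2\le\|N\|_2^2$. Lemma \ref{ball} gives $\E_k\sum_{j\ge k}c_j^2\le1/20$. Lemma \ref{energy}(b) with $K=1/4$ now yields $\|N\|_2\le\|\zeta-\zeta'\|_2+\frac12\|N\|_2$, that is,
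\begin{equation}\label{smalllip}
\|M^\pi(\zeta)-M^\pi(\zeta')\|_2\le2\|\zeta-\zeta'\|_2.
\end{equation}
Choose $R>1$ with $Rr<1/2$, and set $F_l(w)=M^{\pi_l}(w\xi_l)-M^{\pi_l}(w\xi)$. These $L^2$-valued polynomials are uniformly bounded on $\{|w|<R\}$ by Lemma \ref{ball}. By (\ref{smalllip}) they tend to zero for $|w|\le1/5$. Lemma \ref{vitali} and the identity theorem give $F_l(1)\to0$.\hfill$\Box$

\medskip
We now show that every solution in the ball is the limit of the recursion. The idea is to move all discretization errors into the terminal value.

\begin{lemma}\label{consist}
Let $r=\|\xi\|_\infty<1/2$, and let $(Y,M)$ solve (\ref{bsde}) with $\|Y\|_\infty\le1/2$. Then $\|Y\|_\infty\le r$, and $M^\pi(\xi)\to M$ in $L^2$ as $|\pi|\to0$.
\end{lemma}

\noindent\textbf{Proof.}
Put $C=B(M)$. Since $C$ is continuous, It\^o's formula and (A2) give
\[
\E_t|\xi|^2-|Y_t|^2\ge(1-2\|Y\|_\infty)\,\E_t\big[\langle M\rangle_T-\langle M\rangle_t\big].
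\]
Thus $\|Y\|_\infty\le r$, and then $\E_t\int_t^T|\dd C|\le r^2/(1-2r)$. By Lemma \ref{energy}(a), the total variation of $C$ is square integrable. Continuity and dominated convergence imply
\[
\omega_\pi:=\E\sum_k|\Delta_kC|^2\longrightarrow0\quad\text{as }|\pi|\to0.
\]

Define the $\mathcal F_{t_k}$-measurable errors $e_k=Y_{t_k}-G_k(Y_{t_{k+1}})$. We have $Y_{t_k}=\E_kY_{t_{k+1}}+b_k(M)$, and $b_k(Y_{t_{k+1}})=b_k(M-\Delta_kC)$ by (\ref{bk}). Hence $e_k=2b_k(M,\Delta_kC)-b_k(\Delta_kC)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{err}
\E\sum_k|e_k|\le2\|M\|_2\,\omega_\pi^{1/2}+\omega_\pi\longrightarrow0.
\end{equation}

Fix $\delta>0$ with $r+\delta<1/2$. Let $\tau$ be the first $k<m$ with $\sum_{j\le k}|e_j|>\delta$, and let $\tau=m$ if there is none. Then $\{\tau\le k\}\in\mathcal F_{t_k}$, and $P(\tau<m)\to0$ by (\ref{err}). Set
\[
\tilde S_k=Y_{t_{k\wedge\tau}}+\sum_{j<k\wedge\tau}e_j,\qquad \xi^\pi=\tilde S_m.
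\]
These variables are bounded by $r+\delta$. On $\{\tau>k\}$, property (\ref{cash}) gives
\[
G_k(\tilde S_{k+1})=G_k(Y_{t_{k+1}})+\sum_{j\le k}e_j=\tilde S_k.
\]
On $\{\tau\le k\}$ we have $\tilde S_{k+1}=\tilde S_k$, and the same identity follows from (\ref{cash}) and $G_k(0)=0$. So $\tilde S$ is exactly the recursion (\ref{scheme}) with terminal value $\xi^\pi$. By (\ref{mpi}),
\[
M^\pi(\xi^\pi)=M_{t_\tau}-\sum_{k<m}\mathbf 1_{\{\tau>k\}}\big(\Delta_kC-\E_k\Delta_kC\big).
\]
The sum has orthogonal terms, so its squared $L^2$ norm is at most $\omega_\pi$. Also $|M-M_{t_\tau}|\le2\sup_t|M_t|\,\mathbf 1_{\{\tau<m\}}$, which tends to $0$ in $L^2$. Hence $M^\pi(\xi^\pi)\to M$.

Finally, (\ref{err}) shows that $\xi^\pi\to\xi$ in probability, and thus in $L^2$. Lemma \ref{equi}, with radius $r+\delta$, allows us to replace $\xi^\pi$ by $\xi$.\hfill$\Box$

\medskip
Following \cite{KP}, define $M^{(1)}=\xi$, $Y^{(1)}_t=\E_t\xi$ and, for $p\ge2$,
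\[
C^{(p)}=\sum_{i=1}^{p-1}B(M^{(i)},M^{(p-i)}),\qquad M^{(p)}=C^{(p)}_T,\qquad Y^{(p)}_t=\E_t\big[C^{(p)}_T-C^{(p)}_t\big].
\]
The proof below shows that $M^{(p)}\in L^2$, so these are well defined. We can now state the main result.

\begin{theorem}\label{main}
Assume \emph{(A1)--(A2)}, and let $\|\xi\|_\infty,\|\xi'\|_\infty\le r<1/2$.
\begin{enumerate}
\item[\emph{(i)}] Equation (\ref{bsde}) has exactly one solution with $\|Y\|_\infty\le1/2$. It satisfies $\|Y\|_\infty\le r$, and $M^\pi(\xi)\to M$ in $L^2$ as $|\pi|\to0$.
\item[\emph{(ii)}] We have $Y=\sum_{p\ge1}Y^{(p)}$, with $\|Y^{(p)}\|_\infty\le\frac12(2r)^p$.
\item[\emph{(iii)}] If $Y'$ is the solution for $\xi'$, then $\|Y-Y'\|_\infty\le(1-2r)^{-1}\|\xi-\xi'\|_\infty$.
\item[\emph{(iv)}] Suppose that $n=1$, that $B$ is real on real martingales, and that $\xi,\xi'$ are real. Then $Y,Y'$ are real and
\[
\|\ell(Y)-\ell(Y')\|_\infty\le\|\ell(\xi)-\ell(\xi')\|_\infty,\qquad\text{where }\ \ell(y)=\log\frac{1+2y}{1-2y}.
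\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
We may assume $r>0$.

(i) Uniqueness follows from Lemma \ref{consist}. For existence, take $R>1$ with $Rr<1/2$ and partitions with $|\pi_l|\to0$. The polynomials $w\mapsto M^{\pi_l}(w\xi)$ are uniformly bounded in $L^2$ on $\{|w|<R\}$. For $|w|\le1/5$, Lemmas \ref{small} and \ref{consist} show that they converge to the martingale of a solution with terminal value $w\xi$. By Lemma \ref{vitali}, they converge on the whole disc to a holomorphic map $M(w)$.

The $L^1$-valued holomorphic map $M(w)-w\xi-B_T(M(w))$ vanishes near $0$, so it vanishes identically. Put $M=M(1)$ and define $Y$ by (\ref{fixed}). It remains to bound $Y$. By the identity theorem, $M(\cdot)$ does not depend on the partitions. Given $t$, we may therefore take partitions containing $t$. Then (\ref{rep}) shows that
\begin{equation}\label{conv}
S_k(\xi)\longrightarrow Y_t\ \text{ in }L^1,\qquad\text{where } t_k=t.
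\end{equation}
Lemma \ref{ball} and right continuity give $\|Y\|_\infty\le r$.

(ii) Comparing coefficients in $M(w)=w\xi+B_T(M(w))$, we find $M(w)=\sum_pw^pM^{(p)}$. At $w=1$ this series converges absolutely in $L^2$, so $Y_t=\sum_pY_t^{(p)}$ in $L^1$. The polynomial $w\mapsto S_k(w\xi)$ has $L^\infty$ norm at most $1/2$ for $|w|<1/(2r)$. Its $p$-th coefficient is thus bounded by $\frac12(2r)^p$. By (\ref{rep}) and Lemma \ref{vitali}, that coefficient converges in $L^1$ to $Y^{(p)}_t$ when $t_k=t$.

(iii) Around any point of the segment from $\xi$ to $\xi'$, the map $S_k$ is bounded by $1/2$ on the open $L^\infty$ ball of radius $1/2-r$. By Cauchy's estimate, its derivative at that point has norm at most $(1-2r)^{-1}$. Integrate along the segment and use (\ref{conv}).

(iv) The recursion is real for real data, hence so are $Y$ and $Y'$. The function $\ell$ maps the disc $\{|y|<1/2\}$ conformally onto the strip $\Sigma=\{|\operatorname{Im}w|<\pi/2\}$. Let $d=\|\ell(\xi')-\ell(\xi)\|_\infty$, which we may assume positive, and put
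\[
\xi(w)=\ell^{-1}\Big(\ell(\xi)+\frac wd\big(\ell(\xi')-\ell(\xi)\big)\Big),\qquad w\in\Sigma.
\]
The argument of $\ell^{-1}$ stays in a compact subset of $\Sigma$, locally uniformly in $w$. So $\xi(\cdot)$ is holomorphic with values in $L^\infty$, and $\|\xi(w)\|_\infty<1/2$. For an event $F$ of positive probability, Lemma \ref{ball} and the convexity of $\Sigma$ show that
\[
\phi(w)=\E\big[\ell(S_k(\xi(w)))\,\big|\,F\big]
\]
is a holomorphic self-map of $\Sigma$. It is real on $\R$. The hyperbolic metric of $\Sigma$ is $|\dd w|/\cos(\operatorname{Im}w)$, so the hyperbolic distance between real points is their Euclidean distance. The Schwarz--Pick lemma gives $|\phi(d)-\phi(0)|\le d$. As $F$ is arbitrary, $|\ell(S_k(\xi'))-\ell(S_k(\xi))|\le d$. Now apply (\ref{conv}).\hfill$\Box$

\medskip
Both constants in the uniqueness statement are optimal.

\begin{example}\label{nonuniq}
Let $T=1$, let $\tau$ be uniform on $(0,1)$, and take the filtration generated by $N_t=\mathbf 1_{\{\tau\le t\}}$. The compensated process is $\tilde N_t=N_t-\int_0^{t\wedge\tau}(1-s)^{-1}\dd s$. Let $B$ be the predictable covariation. The function $h(t)=1/(2-t)$ satisfies $h'=h(1-h)/(1-t)$. Hence $X_t=h(t)\mathbf 1_{\{t<\tau\}}$ obeys
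\[
\dd X_t=-h(t)\,\dd\tilde N_t-\frac{h(t)^2}{1-t}\mathbf 1_{\{t\le\tau\}}\dd t,\qquad X_1=0,\qquad 0\le X\le1.
\]
The martingale part is square integrable, and the drift is minus its predictable variation. So for every real $c$, both $c$ and $c+X$ solve (\ref{bsde}) with $\xi=c$.

Taking $c=-1/2$ gives two solutions bounded by $1/2$ when $\|\xi\|_\infty=1/2$. Taking $c=-1/2+\varepsilon$ with small $\varepsilon>0$ gives two solutions bounded by $1/2+\varepsilon$ when $\|\xi\|_\infty<1/2$.
\end{example}

\section{Bounded recursive utilities under regime switching}\label{bounded}

From now on the filtration is generated by a real Brownian motion $W$ and an independent Markov chain $\alpha$ on $\{1,\dots,D\}$, where $D\ge2$ and $\alpha(0)$ is deterministic. As in \cite{ZL}, the rate matrix $Q=(\lambda_{ij})$ has $\lambda_{ij}>0$ for $i\ne j$. Let $\Phi_j$ count the jumps into $j$. Its intensity is $\lambda_j(t)=\lambda_{\alpha(t-)j}\mathbf 1_{\{\alpha(t-)\ne j\}}$, and we put $\tilde\Phi_j=\Phi_j-\int_0^\cdot\lambda_j\,\dd t$. The utility associated with (\ref{gen}) solves
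\begin{equation}\label{util}
-\dd y=\Big[z+\sum_j\lambda_j\kappa_j^2\Big]\dd t-z\,\dd W-\sum_j\kappa_j\,\dd\tilde\Phi_j,\qquad y(T)=\xi.
\end{equation}
Let $\mathcal N^2$ be the space of real triples $(y,z,\kappa)$, with $y$ adapted and c\`adl\`ag and $z,\kappa$ predictable, such that
\[
\E\Big[\sup_t y(t)^2+\int_0^T\Big(z^2+\sum_j\lambda_j\kappa_j^2\Big)\dd t\Big]<\infty.
\]
A solution in $\mathcal N^2$ is called bounded if $y$ is bounded.

We use two standard facts about this filtration (see \cite{Be}). Every martingale is a constant plus stochastic integrals with respect to $W$ and the $\tilde\Phi_j$. Moreover, a BSDE with a uniformly Lipschitz generator vanishing at the origin has a unique solution in $\mathcal N^2$, which depends continuously on $\xi\in L^2$. The second fact applies to (\ref{util}) when $\kappa_j^2$ is replaced by $\kappa_j^2\wedge K^2$. We call this the truncated equation.

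When the chain enters $j$, the jump of $y$ is $\kappa_j$. Hence
\begin{equation}\label{jump}
|\kappa_j|\le2\|y\|_\infty\qquad \lambda_j\,\dd t\,\dd P\text{-a.e.}
\end{equation}
Under $\tilde P=e^{W(T)-T/2}P$, the process $W(t)-t$ is a Brownian motion and the intensities are unchanged. Equation (\ref{util}) then becomes (\ref{bsde}), where $B$ is the predictable covariation of the purely discontinuous parts. If $y$ is bounded, then (\ref{jump}) and It\^o's formula for $y^2$ show that $z$ and $\kappa$ are square integrable under both measures. So the two equations have the same bounded real solutions.

Put $g(k)=k+k^2$ and $\Gamma(v)_i=\sum_{j\ne i}\lambda_{ij}(v_j-v_i)^2$.

\begin{lemma}\label{ode}
Equation (\ref{util}) has at most one bounded solution. If $\xi=a_{\alpha(T)}$ with $a\in\R^D$, it has one if and only if the solution of
\begin{equation}\label{riccati}
\dot v=Qv+\Gamma(v),\qquad v(0)=a,
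\end{equation}
exists on $[0,T]$. In that case $y(t)=v_{\alpha(t)}(T-t)$.
\end{lemma}

\noindent\textbf{Proof.}
By (\ref{jump}), two bounded solutions solve the same truncated equation, so they agree. The same holds on any interval $[T-s,T]$. If $v$ exists on $[0,s]$, It\^o's formula shows that $v_{\alpha(t)}(T-t)$ is a bounded solution on $[T-s,T]$, with $z=0$ and $\kappa_j=v_j-v_{\alpha(t-)}$.

Suppose that $v$ explodes at $s^*\le T$ and that a bounded solution $y$ exists. Then $y(T-s)=v_{\alpha(T-s)}(s)$ for $s<s^*$. Every state has positive probability at time $T-s>0$, so $v$ is bounded on $[0,s^*)$. This is a contradiction.\hfill$\Box$

\medskip
The first step of the next proof is the argument of Kaplan and Yorke \cite{KY} for idempotents of real algebras.

\begin{lemma}\label{blow}
Suppose that $\Gamma(v)$ is a nonconstant vector whenever $v$ is. Then for every $T>0$, some solution of (\ref{riccati}) explodes by time $T$.
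\end{lemma}

\noindent\textbf{Proof.}
Both $Q$ and $\Gamma$ act on $H=\R^D/\R(1,\dots,1)$, which we give a Euclidean norm. By assumption, $\Gamma/|\Gamma|$ is an even self-map of the unit sphere of $H$. It has a fixed point. For $D=2$ this is immediate. For $D\ge3$, an even map has even degree, whereas a map without fixed points is homotopic to the antipodal map. After rescaling we obtain $\bar v\ne0$ in $H$ with $\Gamma(\bar v)=\bar v$.

Consider on $H\times\R$ the system
\[
p'=\Gamma(p)-p+\varepsilon Qp,\qquad \varepsilon'=-\varepsilon.
\]
It has the equilibrium $(\bar v,0)$. The coordinate $\varepsilon$ is a left eigenvector of the linearization with eigenvalue $-1$, so it does not vanish identically on the stable subspace. By the stable manifold theorem, some orbit with $\varepsilon(0)=\varepsilon_0\in(0,T]$ converges to $(\bar v,0)$. In the time variable $s=\varepsilon_0-\varepsilon$, the function $v=p/\varepsilon$ solves $\dot v=Qv+\Gamma(v)$ in $H$, and it explodes at $s=\varepsilon_0$. Take for $a$ any representative of $v(0)$.\hfill$\Box$

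\begin{theorem}\label{chain}
\emph{(i)} For every $Q$ and $T$, and every real $\xi$ of oscillation at most $1$, equation (\ref{util}) has a unique bounded solution. If $\xi,\xi'$ take values in a compact subset of $(0,1)$, then
\[
\Big\|\log\frac y{1-y}-\log\frac{y'}{1-y'}\Big\|_\infty\le\Big\|\log\frac\xi{1-\xi}-\log\frac{\xi'}{1-\xi'}\Big\|_\infty.
\]
\emph{(ii)} For every $D\ge2$, there is an open set of rate matrices of full Lebesgue measure with the following property. For every $T>0$, there is $a\in\R^D$ such that (\ref{util}) with $\xi=a_{\alpha(T)}$ has no bounded solution.
\end{theorem}

\noindent\textbf{Proof.}
(i) Adding a constant to $\xi$ adds it to $y$. So the inequality is Theorem \ref{main}(iv), and for existence we may assume $|\xi|\le1/2$. Theorem \ref{main} gives solutions $y^l$ for the terminal values $(1-1/l)\xi$, with $|y^l|\le1/2$. By (\ref{jump}) they solve the truncated equation with $K=1$. They therefore converge to its solution $y$ with terminal value $\xi$. Then $|y|\le1/2$, so $|\kappa_j|\le1$ and $y$ solves (\ref{util}). Uniqueness is Lemma \ref{ode}.

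(ii) The matrices that violate the hypothesis of Lemma \ref{blow} form a relatively closed set, because the unit sphere of $H$ is compact. Fix $v$ on this sphere. Then $\Gamma(v)_i$ is a nonzero linear form in the off-diagonal entries of the $i$-th row of $Q$. Thus $\Gamma(v)_1=\dots=\Gamma(v)_D$ imposes $D-1$ independent linear conditions on the $D(D-1)$ rates. The sphere has dimension $D-2$, so the semialgebraic set of such pairs $(v,Q)$ has dimension at most $D(D-1)-1$. Its projection to the space of rates is a null set. Lemmas \ref{ode} and \ref{blow} finish the proof.\hfill$\Box$

\begin{remark}
For a fixed finite chain, existence in (i) can also be obtained by truncation and the a priori estimate. The stability constants of the Lipschitz theory, however, depend on $Q$ and $T$. The inequality in (i) does not, and it holds where comparison fails. Indeed, for $i\ne j$,
\[
\frac{\partial v_i(s)}{\partial a_j}=s\lambda_{ij}\big(1+2(a_j-a_i)\big)+O(s^2),
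\]
which is negative for small $s>0$ when $a_i-a_j>1/2$.
\end{remark}

\begin{example}\label{two}
Let $D=2$, $\rho=\lambda_{12}+\lambda_{21}$ and $\theta=(\lambda_{12}-\lambda_{21})/\rho$. The difference $d=v_1-v_2$ satisfies $\dot d=\rho(\theta d^2-d)$, so
\[
d(s)=\frac{(a_1-a_2)e^{-\rho s}}{1-\theta(a_1-a_2)(1-e^{-\rho s})}.
\]
By Lemma \ref{ode}, a bounded solution exists if and only if
\[
\theta(a_1-a_2)(1-e^{-\rho T})<1.
\]
Given $r>1/2$ and $T>0$, this condition fails for $a=(r,-r)$, $\lambda_{21}=1$ and large $\lambda_{12}$. So neither the radius $1/2$ in Theorem \ref{main} nor the oscillation $1$ in Theorem \ref{chain}(i) can be increased. If $\lambda_{12}=\lambda_{21}$, there is never an explosion, so an exceptional set is needed in Theorem \ref{chain}(ii).
\end{example}

\section{Optimal control for square-integrable utilities}\label{opt}

We return to the example that closes Section 4 of \cite{ZL}. Let $U\subset\R$ be compact and nonempty, let $\nu_1,\dots,\nu_D$ be continuous real functions on $[0,T]$, and let $a\in\R^D$ be arbitrary. In \cite{ZL}, $a$ is the diagonal of the matrix $A$. An admissible control is a predictable $U$-valued process $u$. The state and the terminal value are
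\begin{equation}\label{state}
\dd x=u\,\dd W+u\sum_j\nu_j\,\dd\tilde\Phi_j,\qquad x(0)=0,\qquad \xi=x(T)+a_{\alpha(T)}.
\end{equation}
We call a number an attainable cost if it equals $y(0)$ for some admissible $u$ and some solution of (\ref{util}) in $\mathcal N^2$ with this $\xi$.

Define
\[
\varphi(k)=\begin{cases}k^2,&k\ge-1/2,\\ -k-1/4,&k<-1/2,\end{cases}
\qquad g_+(k)=k+\varphi(k)=\big((k+\tfrac12)^+\big)^2-\tfrac14.
\]
The function $\varphi$ is convex and $C^1$, with $0\le\varphi(k)\le k^2$ and $\varphi'\ge-1$. The function $g_+$ is the largest nondecreasing minorant of $g$. This is the infinitesimal analogue of the monotone mean-variance preferences of Maccheroni, Marinacci, Rustichini and Taboga \cite{MMRT}. Put
\[
h_i(t,v,u)=u+\sum_{j\ne i}\lambda_{ij}\big[g_+(v_j-v_i+u\nu_j(t))-u\nu_j(t)\big]
\]
and consider
\begin{equation}\label{hjb}
-\dot V_i(t)=\min_{u\in U}h_i(t,V(t),u),\qquad V(T)=a.
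\end{equation}
The right-hand side is continuous, locally Lipschitz in $V$, and bounded below. Since $g_+$ is nondecreasing, it is also bounded above by a constant whenever $V_i=\max_jV_j$. Hence (\ref{hjb}) has a unique solution on $[0,T]$. Let $\bar u_i(t)$ be the smallest minimizer. It is lower semicontinuous in $t$, so $\bar u(t)=\bar u_{\alpha(t-)}(t)$ is admissible.

For any admissible $u$, set
\[
y^*(t)=x(t)+V_{\alpha(t)}(t),\qquad \kappa^*_j(t)=V_j(t)-V_{\alpha(t-)}(t)+u(t)\nu_j(t).
\]
Then $\kappa^*$ is bounded, $(y^*,u,\kappa^*)\in\mathcal N^2$ and $y^*(T)=\xi$. It\^o's formula gives
\begin{equation}\label{star}
-\dd y^*=\Big[u+\sum_j\lambda_j\varphi(\kappa_j^*)-\delta\Big]\dd t-u\,\dd W-\sum_j\kappa_j^*\,\dd\tilde\Phi_j,
\end{equation}
where $\delta(t)=h_{\alpha(t-)}(t,V(t),u(t))+\dot V_{\alpha(t-)}(t)\ge0$. For $u=\bar u$ we have $\delta=0$.

\begin{theorem}\label{control}
For compact $U$, continuous $\nu_j$ and any $a\in\R^D$, the set of attainable costs is exactly $[V_{\alpha(0)}(0),\infty)$. Each of these costs, including the least one, is attained with the control $\bar u$.
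\end{theorem}

\noindent\textbf{Proof.}
Let $(y,z,\kappa)\in\mathcal N^2$ be a solution for an admissible $u$. Put $\eta=y-y^*$ and $c_j=\varphi'(\kappa_j^*)$, and let
\[
\dd\chi=\chi(t-)\Big(\dd W+\sum_jc_j\,\dd\tilde\Phi_j\Big),\qquad\chi(0)=1.
\]
The $c_j$ are bounded and at least $-1$, so $\chi\ge0$ and $\E\sup_t\chi^2<\infty$. By (\ref{util}) and (\ref{star}), the drift of $\chi\eta$ is
\[
-\chi\Big[\delta+\sum_j\lambda_j\big(\kappa_j^2-\varphi(\kappa_j^*)-c_j(\kappa_j-\kappa_j^*)\big)\Big].
\]
It is nonpositive, because $\kappa_j^2\ge\varphi(\kappa_j)$ and $\varphi$ is convex. Since $\sup_t|\chi\eta|$ is integrable, localization gives $\eta(0)\ge\E[\chi(T)\eta(T)]=0$. Thus $y(0)\ge V_{\alpha(0)}(0)$.

Conversely, take $u=\bar u$ and any $\eta_0\ge0$. The total intensity $\Lambda=\sum_j\lambda_j$ lies between two positive constants. Define $R$ and $\kappa$ on $[0,T)$ by $R(0)=\eta_0/T$ and
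\[
\kappa_j(t)=-\frac12+\Big[\big((\kappa_j^*(t)+\tfrac12)^+\big)^2+\frac{R(t-)}{\Lambda(t)}\Big]^{1/2},\qquad
\dd R=\frac1{T-t}\sum_j(\kappa_j-\kappa_j^*)\,\dd\Phi_j.
\]
This is an explicit recursion from one jump of the chain to the next. As $\kappa_j\ge\kappa_j^*$, the process $R$ stays nonnegative. Almost surely the chain has finitely many jumps and none at $T$, so $R$ is constant near $T$. Hence $\eta(t)=(T-t)R(t)$ is nonnegative, with $\eta(0)=\eta_0$ and $\eta(T)=0$.

By construction, $\sum_j\lambda_j[g(\kappa_j)-g_+(\kappa_j^*)]=R(t-)$. Therefore
\begin{align}
\dd\eta&=-R\,\dd t+\sum_j(\kappa_j-\kappa_j^*)\,\dd\Phi_j\notag\\
&=-\sum_j\lambda_j\big[\kappa_j^2-\varphi(\kappa_j^*)\big]\dd t+\sum_j(\kappa_j-\kappa_j^*)\,\dd\tilde\Phi_j.\label{eta}
\end{align}
Together with (\ref{star}), this shows that $(y^*+\eta,\bar u,\kappa)$ satisfies (\ref{util}), with initial value $V_{\alpha(0)}(0)+\eta_0$.

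It remains to check integrability. Let the constant $K$ bound $\int_0^T\sum_j\lambda_j\varphi(\kappa_j^*)\,\dd t$. Let $\tau_l$ be the minimum of $T(1-1/l)$ and the $l$-th jump time. Up to $\tau_l$, the processes $R$ and $\kappa$ are bounded. Taking expectations in (\ref{eta}) and using $\eta(\tau_l)\ge0$, we get
\[
\E\int_0^{\tau_l}\sum_j\lambda_j\kappa_j^2\,\dd t\le\eta_0+K.
\]
Letting $l\to\infty$ shows that the martingale part $L$ of (\ref{eta}) is square integrable. Finally, $0\le\eta\le\eta_0+K+\sup_t|L_t|$, so the solution belongs to $\mathcal N^2$.\hfill$\Box$

\medskip
If $\kappa_j^*\ge-1/2$ along $\bar u$, the construction with $\eta_0=0$ gives $R\equiv0$, and $y^*$ itself attains the least cost. In general it need not solve (\ref{util}).

\begin{example}
Let $a=0$. If $\min U=0$, then $V=0$ and $\bar u=0$, in agreement with \cite{ZL}. Even in this case, every nonnegative number is the initial value of a square-integrable solution with $u=0$ and $\xi=0$.

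Now let $U=[-1,1]$, $D=2$, $\lambda_{12}=\lambda_{21}=1/2$ and $\nu_1=\nu_2=1$. By symmetry $V_1=V_2$, and $h_i=u+\varphi(u)/2$ is increasing in $u$. So $\bar u=-1$, and the least cost is $-5T/8$. For the same control, the evident solution $y(t)=x(t)-(T-t)/2$, with $z=\kappa_j=-1$, has the larger cost $-T/2$. By truncation it is the only solution with $y-x$ bounded. The choice of solution class thus changes the least cost of a given control.
\end{example}

\section{Concluding remarks}\label{remarks}

Among bounded processes, the utility with generator (\ref{gen}) is well defined for all finite chains up to oscillation $1$, and no further. Among square-integrable processes it is not determined by its terminal value, and in the example of \cite{ZL} its least value is that of the monotone envelope of the generator. The following questions are not settled here.
\begin{itemize}
\item At the critical radius $\|\xi\|_\infty=1/2$, uniqueness can fail in a general filtration. We have proved existence there only for (\ref{util}) with a finite chain.
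\item For $D\ge3$, we do not know whether some exceptional rate matrix with positive rates has no exploding solution.
\item Theorem \ref{control} minimizes over all solutions in $\mathcal N^2$. If one requires $y-x$ to be bounded, it gives a lower bound for the cost. We have shown this bound to be attained only when $\kappa_j^*\ge-1/2$ along $\bar u$.
\end{itemize}

\appendix
\section{The Proofs of Lemmas \ref{energy} and \ref{small}}

\noindent\textbf{Proof of Lemma \ref{energy}.}
(a) Let $A_t=\int_0^t|\dd C|$. By continuity, $(A_T-A_t)^2=2\int_t^T(A_T-A_s)\,\dd A_s$. Under $\E_t$ we may replace the integrand by its optional projection, which is at most $K$. This gives the bound $2K^2$.

(b) Let $\zeta\ge0$ with $\|\zeta\|_2=1$. Put $\zeta_k=\E_{t_k}\zeta$, $s_k=\max_{j\le k}\zeta_j^2$ and $s_{-1}=0$. Summation by parts and Doob's inequality give
\[
\E\sum_k\zeta_k^2c_k^2\le\E\sum_j(s_j-s_{j-1})\,\E_{t_j}\sum_{k\ge j}c_k^2\le K^2\,\E s_{m-1}\le4K^2.
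\]
Hence $\E\big[\zeta\sum_kc_kd_k\big]=\E\sum_k\zeta_kc_kd_k\le2K\big(\E\sum_kd_k^2\big)^{1/2}$. Take the supremum over $\zeta$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{small}.}
The variables $N\in L^2$ with $N_0=0$ and
\[
\|N\|_*^2=\sup_t\big\|\E_t|N-N_t|^2\big\|_\infty<\infty
\]
form a Banach space, by the conditional Fatou lemma. Let $N,N'$ belong to it. By (\ref{kw}) and Lemma \ref{energy}(a), $B_T(N,N')$ lies in $L^2$, and its conditional variance given any $\mathcal F_t$ is at most $2\|N\|_*^2\|N'\|_*^2$. Therefore the map
\[
\Psi(N)=\xi+B_T(N)-\E_0[\xi+B_T(N)]
\]
satisfies
\[
\|\Psi(N)\|_*\le\tfrac1{10}+\sqrt2\,\|N\|_*^2,\qquad \|\Psi(N)-\Psi(N')\|_*\le\sqrt2\,\|N+N'\|_*\|N-N'\|_*.
\]
So $\Psi$ is a contraction of the ball $\{\|N\|_*\le1/4\}$. Let $N$ be its fixed point and put $M=\xi+B_T(N)$. Since $M-N$ is $\mathcal F_0$-measurable, $B(M)=B(N)$. Thus (\ref{fixed}) holds, and (\ref{kw}) gives $|Y_t|\le1/10+1/16<1/2$.\hfill$\Box$

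\end{document}
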